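\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumerate}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\se}{\sigma_\varepsilon}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{S.\arabic{lemma}}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\title{Efficient Target-Aware Linear Regression\\ with Unknown Noise and General Marginals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The marginal distributions of the covariates and the response in a target population carry information about a regression fitted in a different source population. For Gaussian noise and Gaussian marginals, Hou and Zheng (2026) derived the limit law of a hybrid-loss estimator and asked whether it is semiparametrically efficient. We find the efficiency bound and attain it without any Gaussian assumption. The noise may have any unknown law with finite variance, and each target marginal may be known or sampled. The estimator is one explicit correction to ordinary least squares. In the Gaussian model it dominates the hybrid estimator at every tuning weight. The hybrid is never efficient for the full coefficient vector, and it can be tuned to be efficient for the slope exactly when there is no mean shift. Outside that model the difference can be one of rate. For bounded target covariates and light-tailed noise we identify, at almost every slope, the directions in which the marginals carry infinite information. When they do so in all directions, a second estimator converges at the root of the target sample size, and with known marginals it equals the true slope with probability tending to one.
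\end{abstract}

\section{Introduction}

Regression models are often fitted in one population and used in another. Paired observations from the second population may be unavailable even though a census, a registry or a simulator describes its covariates and, separately, its response. These two \emph{target marginals} restrict the regression coefficients, and one would like to know how much accuracy they can buy.

Hou and Zheng \cite{HZ} study this question for a linear model with Gaussian noise and known Gaussian target marginals. Their main theorem gives the asymptotic distribution of a \emph{hybrid-loss estimator}, which penalizes least squares for missing the target mean and variance of the response. They use it as the benchmark for two cheaper procedures and leave its semiparametric efficiency open. They also note that, for an isotropic design without shift, the marginals save at most about one degree of freedom in the slope.

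We keep the linear model with independent noise and drop the distributional assumptions. The marginals then impose a convolution equation, hence infinitely many constraints, and these involve the unknown noise law. We determine how much information the constraints contain and extract all of it, without estimating a density or a density ratio.

Our \textbf{contributions} are the following.
\begin{enumerate}
\item We construct an explicit estimator and derive its limit law for any noise with finite variance and any target marginals with finite second moments, known or sampled (Theorem~\ref{thm:main}). The source and target covariate distributions need not overlap.
\item We prove a matching local asymptotic minimax bound (Theorem~\ref{thm:lower}). For a known response marginal, the general bound allows an error of $o(n^{-1/2})$ in that marginal. No such allowance is needed in the model of \cite{HZ}.
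\item We answer the question of \cite{HZ} with a necessary and sufficient condition (Theorem~\ref{thm:gauss}), and give a tuning-free efficient estimator for their model at the cost of least squares (Corollary~\ref{cor:closed}).
\item We show that for bounded target covariates the marginals can remove all $d$ degrees of freedom, and we find the optimal rate in that case (Theorems~\ref{thm:bounded} and~\ref{thm:rate}).
\end{enumerate}

\section{Related Work}

{\bf Regression with marginal information.}
Besides \cite{HZ}, the closest work is that of Balabdaoui and Chen \cite{BC}, who combine matched pairs with unmatched covariates and responses from the same population. They prove asymptotic normality, with a sandwich covariance, for a likelihood estimator. Their theorem assumes a known exponential-power noise density, compactly supported covariates and proportional sample sizes. Azadkia and Balabdaoui \cite{AB} use unmatched data alone, also with known noise. Here the noise law is unknown and the populations may differ, so the covariances in those papers are not directly comparable with ours. In exponential families, Chen \cite{Chen} shows that some parameters can be estimated at the rate of a large auxiliary sample.

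{\bf Auxiliary information and data fusion.}
Finitely many population summaries can be used through the generalized method of moments (GMM) \cite{Hansen,IL}, empirical likelihood \cite{HL} or a noniterative adjustment \cite{GC}. Our closed-form Gaussian estimator is an adjustment of this kind. Bickel, Ritov and Wellner \cite{BRW} treat efficiency for a bivariate law whose own marginals are known, and \cite{LL,GCR} develop general influence-function theory for fused data.

{\bf Efficiency through many moments.}
Bickel \cite{Bickel} showed that regression slopes can be estimated as well with an unknown noise density as with a known one. Reaching a semiparametric bound with a growing family of moments is the approach of Newey \cite{Newey88,Newey04}. Characteristic-function moments go back at least to \cite{FM}, and regularized GMM weights are due to Carrasco and Florens \cite{CF}. We use these devices, together with Huber's variational form of Fisher information \cite{Huber}. Our contribution is the bound for the target-aware problem, its attainment under moment conditions alone, and its evaluation. The fact that complex zeros restrict the convolution factors of a law is classical \cite{LO}.

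\section{Methods}

We first fix the model and recall the baselines. We then present the estimator and the lower bound, and evaluate the bound for Gaussian and for bounded target covariates. Derivations are in Section~\ref{app:der} of the Supplement and proofs are in Section~\ref{app:proofs}.

\subsection{Setup and notation}

Subscripts $s$ and $k$ refer to source and target, and $\E_k$ is expectation under the target joint law. The dimension $d$ is fixed.

\begin{assumption}\label{as:model}
In both populations $Y=\beta_0+X^\top\beta+\varepsilon$, with $X\in\R^d$ independent of $\varepsilon$. The noise has the same unknown law in both, with mean zero and variance $\se^2\in(0,\infty)$.
\end{assumption}

\begin{assumption}\label{as:source}
The training data $\{(X_i,Y_i)\}_{i=1}^n$ are i.i.d.\ from the source. The source covariate has finite fourth moments, mean $\mu_{s,x}$ and covariance $\Sigma_{s,x}\succ0$.
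\end{assumption}

\begin{assumption}\label{as:target}
The target marginals $\mathcal P_{k,x},\mathcal P_{k,y}$ have finite second moments. We are given empirical distributions $\hat P_x,\hat P_y$ of $N_x$ and $N_y$ i.i.d.\ draws from them. The three samples are independent, and $n/N_x\to\lambda_x$, $n/N_y\to\lambda_y$ with $\lambda_x,\lambda_y\in[0,\infty)$. We allow $N_x=\infty$, meaning $\hat P_x=\mathcal P_{k,x}$, and likewise $N_y=\infty$.
\end{assumption}

The marginals are \emph{known} if $N_x=N_y=\infty$. Their means and variances are $\mu_{k,x},\Sigma_{k,x},\mu_{k,y},\sigma_{k,y}^2$. Put $\theta=(\beta_0,\beta^\top)^\top$ and
\[
\Delta=\mu_{k,x}-\mu_{s,x},\qquad Q_{s\mid k}=\Sigma_{s,x}+\Delta\Delta^\top,\qquad v=\Sigma_{k,x}\beta .
\]
Let $U=\beta_0+\varepsilon$ have law $F$. If $F$ has an absolutely continuous density $f$, let $\ell=-f'/f$ and $J=\E\,\ell(U)^2$. Otherwise let $J=\infty$. The \emph{Gaussian model} is the case in which $\varepsilon$ and the target covariate are Gaussian and $\Sigma_{k,x}\succ0$.

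\subsection{OLS and hybrid baselines}

The ordinary least squares (OLS) slope $\tilde\beta$, fitted with an intercept, satisfies $\sqrt n(\tilde\beta-\beta)\Rightarrow\mathcal N(0,\se^2\Sigma_{s,x}^{-1})$. With $r(\theta)$ the mean squared training residual, the hybrid estimator $\hat\theta^{\mathrm H}(\omega)$ minimizes
\[
r(\theta)+\omega(\beta_0+\mu_{k,x}^\top\beta-\mu_{k,y})^2+\omega\Big(\sqrt{\beta^\top\Sigma_{k,x}\beta+r(\theta)}-\sigma_{k,y}\Big)^2,\qquad \omega\in[0,\infty).
\]
Let $Q_s$ be the source second moment matrix of $(1,X^\top)^\top$, and let $\tilde\mu=(1,\mu_{k,x}^\top)^\top$ and $\tilde v=(0,v^\top)^\top$. In the Gaussian model with known marginals and a sub-Gaussian source covariate, Theorem~3.1 of \cite{HZ} states that $\sqrt n(\hat\theta^{\mathrm H}(\omega)-\theta)\Rightarrow\mathcal N(0,\Sigma_{\mathrm H}(\omega))$, where
\[
\Sigma_{\mathrm H}(\omega)=\se^2\,Q(\omega)^{-1}\Big(Q_s+\frac{\omega^2\se^2}{2\sigma_{k,y}^4}\tilde v\tilde v^\top\Big)Q(\omega)^{-1},
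\qquad Q(\omega)=Q_s+\omega\tilde\mu\tilde\mu^\top+\frac{\omega}{\sigma_{k,y}^2}\tilde v\tilde v^\top .
\]
We write $\Sigma_{\mathrm H}^\beta(\omega)$ for the slope block.

\subsection{Efficient estimator}

\paragraph{The information.}
Let $\mathcal G$ be the real linear span of the functions $\cos(ty)$ and $\sin(ty)$, $t>0$. For $g\in\mathcal G$ and $h\in\R^d$ define
\begin{gather*}
Tg(u)=\E_k\,g(X^\top\beta+u)-\E_k\,g(Y),\qquad Sg(x)=\E\,g(x^\top\beta+U)-\E_k\,g(Y),\\
L_h(g)=\E_k\big[g'(Y)\,h^\top(X-\mu_{s,x})\big],\\
\mathcal V(g)=\E[Tg(U)^2]+\lambda_x\E_k[Sg(X)^2]+\lambda_y\Var_k g(Y).
\end{gather*}
With the convention $\infty\cdot0=0$, the information in direction $h$ is
\begin{equation}\label{eq:info}
\mathcal I(h)=J\,h^\top\Sigma_{s,x}h+\mathcal K(h),\qquad \mathcal K(h)=\sup_{g\in\mathcal G}\{2L_h(g)-\mathcal V(g)\}.
\end{equation}
The first term is the information in the training sample, and $\mathcal K$ is the contribution of the marginals. The set $\mathcal H=\{h:\mathcal I(h)<\infty\}$ is a subspace on which $\mathcal I$ is a positive definite quadratic form (Lemma~\ref{lem:riesz}). Let the columns of $\Gamma$ be an $\mathcal I$-orthonormal basis of $\mathcal H$, and set
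\[
\Sigma_\star=\Gamma\Gamma^\top .
\]
This is the inverse information matrix if $\mathcal H=\R^d$, and it is zero if $\mathcal H=\{0\}$.

\paragraph{The estimator.}
Fix a dense sequence $(t_j)$ in $(0,\infty)$. Let $\phi(y)\in\R^{2\nu}$ have coordinates
\[
\frac{\cos(t_jy)}{j(1+t_j^2)},\qquad \frac{\sin(t_jy)}{j(1+t_j^2)},\qquad j=1,\dots,\nu .
\]
With $\bar X$ and $\hat\Sigma_{s,x}$ the mean and covariance of the training covariates, define
\[
m_n(b)=\begin{pmatrix}
n^{-1}\sum_i (X_i-\bar X)\otimes\phi(Y_i-X_i^\top b)\\[4pt]
n^{-1}\sum_i\int\phi(x^\top b+Y_i-X_i^\top b)\,d\hat P_x(x)-\int\phi\,d\hat P_y
\end{pmatrix}.
\]
The first block checks that residuals are unrelated to covariates. The second attaches source residuals to target covariates and compares the result with the response marginal.

Let $\hat U_i=Y_i-X_i^\top\tilde\beta$. Let $\hat C$ and $\hat C_T$ be the empirical covariances over $i$ of $\phi(\hat U_i)$ and of $\int\phi(x^\top\tilde\beta+\hat U_i)\,d\hat P_x(x)$. Let $\hat C_S$ be the covariance of $n^{-1}\sum_i\phi(x^\top\tilde\beta+\hat U_i)$ under $x\sim\hat P_x$, and $\hat C_Y$ that of $\phi$ under $\hat P_y$. For $\alpha>0$ put
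\[
\hat V=\diag\Big(\hat\Sigma_{s,x}\otimes\hat C,\ \hat C_T+\frac n{N_x}\hat C_S+\frac n{N_y}\hat C_Y\Big),\qquad
\hat B=\hat V+\alpha I,\qquad \hat D=-\partial_b m_n(\tilde\beta).
\]
The estimator is
\begin{equation}\label{eq:est}
\hat\beta^{\mathrm E}=\tilde\beta+\hat\Sigma\,\hat D^\top\hat B^{-1}m_n(\tilde\beta),\qquad \hat\Sigma=(\hat D^\top\hat B^{-1}\hat D)^{-1}.
\end{equation}
Throughout, an estimator is set to zero when its formula is undefined.

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{as:model}--\ref{as:target}, if $\nu\to\infty$, $\alpha\to0$ and $n\alpha^3\to\infty$, then
\[
\sqrt n(\hat\beta^{\mathrm E}-\beta)\Rightarrow\mathcal N(0,\Sigma_\star),\qquad \hat\Sigma\overset p\to\Sigma_\star .
\]
With known marginals, set $\hat\beta_0^{\mathrm E}=\mu_{k,y}-\mu_{k,x}^\top\hat\beta^{\mathrm E}$. Then $\sqrt n(\hat\theta^{\mathrm E}-\theta)\Rightarrow\mathcal N(0,\Pi\Sigma_\star\Pi^\top)$, where $\Pi=(-\mu_{k,x},I_d)^\top$.
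\end{theorem}

\begin{remark}
The choice $\alpha=n^{-1/4}$ always works, and $\nu$ may grow at any rate. The theorem covers $\beta=0$, discrete noise, and characteristic functions with zeros. Linear functionals $u^\top\beta$ with $\Sigma_\star u=0$ are estimated with error $o_p(n^{-1/2})$.
\end{remark}

\subsection{Optimality}

If $J=\infty$ then $\Sigma_\star=0$, so suppose $J<\infty$. Write $L_0^2(P)$ for the centered square-integrable functions. A sequence of laws $P_n$ has \emph{score} $c\in L_0^2(P)$ at $P$ if $\int\{\sqrt n(dP_n^{1/2}-dP^{1/2})-\frac12c\,dP^{1/2}\}^2\to0$.

Consider slopes with $\sqrt n(\beta_n-\beta)\to h$, absolutely continuous laws $F_n$ with score $a$ at $F$, and target covariate laws $P_n$ with score $c$ at $\mathcal P_{k,x}$. In both populations let
\begin{equation}\label{eq:alt}
Y=X^\top\beta+(X-\mu_{s,x})^\top(\beta_n-\beta)+U,\qquad U\sim F_n .
\end{equation}
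As shown in the Supplement, the target response marginal then has score
\begin{equation}\label{eq:s}
s(Y)=\E_k\big[\ell(U)h^\top(X-\mu_{s,x})+a(U)+c(X)\,\big|\,Y\big].
\end{equation}
If $\lambda_x=0$ we require $P_n=\mathcal P_{k,x}$. If $\lambda_y=0$ we require $s=0$, and $\hat P_y$ continues to be formed from $\mathcal P_{k,y}$. All other data follow the perturbed laws. We call such a sequence a \emph{local alternative}.

\begin{theorem}\label{thm:lower}
Under the conditions of Theorem~\ref{thm:main}, suppose $J<\infty$.
\begin{enumerate}[(a)]
\item Under every local alternative, $\sqrt n(\hat\beta^{\mathrm E}-\beta_n)\Rightarrow\mathcal N(0,\Sigma_\star)$.
\item There are local alternatives indexed by $h\in\mathcal H$, with slopes $\beta_{n,h}$, such that for every estimator sequence $\bar\beta_n$ and every continuous loss $\rho\ge0$ with convex symmetric sublevel sets,
\[
\sup_{H\subset\mathcal H\ \mathrm{finite}}\ \liminf_{n\to\infty}\ \max_{h\in H}\ \E_{n,h}\,\rho\big(\sqrt n(\bar\beta_n-\beta_{n,h})\big)\ \ge\ \int\rho\,d\mathcal N(0,\Sigma_\star).
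\]
For bounded $\rho$, the estimator $\hat\beta^{\mathrm E}$ attains equality.
\item Suppose $\lambda_x=\lambda_y=0$, the target covariate is Gaussian, and $F$ has a nondegenerate Gaussian convolution factor. Then the alternatives in (b) can be chosen to leave both target marginals exactly unchanged. If $F$ is Gaussian, they can also be chosen with Gaussian noise.
\end{enumerate}
\end{theorem}

\begin{remark}\label{rem:tol}
When $\lambda_y=0$, part (b) concerns a response marginal that is correct up to $o(n^{-1/2})$ in Hellinger distance. Part (c) removes this allowance in the model of \cite{HZ}, and Theorem~\ref{thm:bounded} removes it at almost every slope for bounded target covariates and light-tailed noise. It cannot be removed in every case (Section~\ref{app:ex}).
\end{remark}

\subsection{Gaussian marginals and the hybrid estimator}

\begin{theorem}\label{thm:gauss}
In the Gaussian model, with $\tau^2=\beta^\top\Sigma_{k,x}\beta$,
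\begin{equation}\label{eq:gauss}
\Sigma_\star^{-1}=\frac{\Sigma_{s,x}}{\se^2}+\frac{\Delta\Delta^\top}{\se^2+\lambda_x\tau^2+\lambda_y\sigma_{k,y}^2}+\frac{2vv^\top}{\se^4+\lambda_x\tau^4+\lambda_y\sigma_{k,y}^4}.
\end{equation}
Suppose the marginals are known, so that $\Sigma_\star=\se^2(Q_{s\mid k}+2vv^\top/\se^2)^{-1}$, and let $\omega_0=2\sigma_{k,y}^2/\se^2$. For every $\omega\in[0,\infty)$:
\begin{enumerate}[(a)]
\item $\Sigma_{\mathrm H}(\omega)\succeq\Pi\Sigma_\star\Pi^\top$, and the two matrices are never equal.
\item $\Sigma_{\mathrm H}^\beta(\omega)=\Sigma_\star$ if and only if $\Delta=0$ and either $\beta=0$ or $\omega=\omega_0$.
\end{enumerate}
If $\Delta\ne0$ and $\beta\ne0$, then $\inf_\omega\tr\Sigma_{\mathrm H}^\beta(\omega)>\tr\Sigma_\star$. In all cases $\Sigma_{\mathrm H}^\beta(\omega_0)\preceq\frac{25}{24}\Sigma_\star$.
\end{theorem}

\begin{remark}
The mean constraint is exact and calls for infinite weight. The variance constraint involves an estimate of $\se^2$ and calls for the weight $\omega_0$. A single weight cannot serve both, although the resulting loss for the slope is at most about four percent.
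\end{remark}

With known marginals, this model also has a simpler efficient estimator. Regress $Y_i-\mu_{k,y}$ on $\check X_i=X_i-\mu_{k,x}$ without an intercept, obtaining a slope $\check\beta$ and mean squared residual $\check\sigma^2$. Let $\hat Q=n^{-1}\sum_i\check X_i\check X_i^\top$ and $\check v=\Sigma_{k,x}\check\beta$. Let $\hat\beta^{\mathrm G}$ be the Euclidean projection onto $\{b:b^\top\Sigma_{k,x}b\le\sigma_{k,y}^2\}$ of
\begin{equation}\label{eq:closed}
\check\beta+\frac{\sigma_{k,y}^2-\check\sigma^2-\check\beta^\top\check v}{\check\sigma^2+2\check v^\top\hat Q^{-1}\check v}\,\hat Q^{-1}\check v .
\end{equation}

\begin{corollary}\label{cor:closed}
In the Gaussian model with known marginals, for every $\beta$,
\[
\sqrt n(\hat\beta^{\mathrm G}-\beta)\Rightarrow\mathcal N(0,\Sigma_\star),\qquad \E\|\hat\beta^{\mathrm G}-\beta\|^2=n^{-1}\tr\Sigma_\star+o(n^{-1}).
\]
The predictor $\mu_{k,y}+(x-\mu_{k,x})^\top\hat\beta^{\mathrm G}$ has target mean squared error $\se^2+n^{-1}\tr(\Sigma_{k,x}\Sigma_\star)+o(n^{-1})$.
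\end{corollary}

\subsection{Bounded target covariates}

Let $Z=X^\top\beta$ under the target law. For $z\in\mathbb C$ write $M_Z(z)=\E_ke^{zZ}$ and $M_U(z)=\E e^{zU}$.

\begin{assumption}\label{as:bdd}
We have $\lambda_x=\lambda_y=0$, the target covariate is bounded, $\E e^{t\varepsilon}<\infty$ for all real $t$, and $M_U$ and $M_Z$ have no common zero.
\end{assumption}

For Gaussian noise the last condition holds for every $\beta$. For any other noise with all exponential moments it holds for Lebesgue-almost every $\beta$ (Section~\ref{app:ex}). Define
\[
\mathcal H_0=\big\{h\in\R^d:\ \E_k[h^\top X\mid Z]\text{ is almost surely constant}\big\}.
\]

\begin{theorem}\label{thm:bounded}
Under Assumptions~\ref{as:model}--\ref{as:bdd}, if the columns of $\Gamma_0$ form a basis of $\mathcal H_0$, then
\[
\Sigma_\star=J^{-1}\,\Gamma_0(\Gamma_0^\top Q_{s\mid k}\Gamma_0)^{-1}\Gamma_0^\top ,
\]
read as zero if $\mathcal H_0=\{0\}$ or $J=\infty$. If $J<\infty$, then for Lebesgue-almost every $\beta$ the alternatives in Theorem~\ref{thm:lower}(b) can be chosen to leave both target marginals exactly unchanged.
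\end{theorem}

The case $\mathcal H_0=\{0\}$ is common. It occurs when the target covariate has finite support, $\Sigma_{k,x}\succ0$, and $x\mapsto x^\top\beta$ is injective on the support. It also occurs when the target coordinates are i.i.d., bounded and nondegenerate, and the $|\beta_j|$ are distinct and nonzero (Section~\ref{app:ex}). Then $\hat\beta^{\mathrm E}-\beta=o_p(n^{-1/2})$. The next result gives the optimal rate.

\begin{theorem}\label{thm:rate}
Let $N=\min(N_x,N_y)$. The contour estimator $\hat\beta^{\mathrm C}$ of Section~\ref{app:contour} uses only the training data, $\hat P_x$ and $\hat P_y$. Under Assumptions~\ref{as:model}--\ref{as:bdd} with $\mathcal H_0=\{0\}$,
\[
\hat\beta^{\mathrm C}-\beta=O_p(N^{-1/2})\ \text{ if }N<\infty,\qquad \mathbb P(\hat\beta^{\mathrm C}=\beta)\to1\ \text{ if }N=\infty .
\]
If also $J<\infty$, $N_y<\infty$ and $N_y=O(N_x)$, then no estimator has error $o_p(N^{-1/2})$ uniformly over slopes within distance $N^{-1/2}$ of $\beta$.
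\end{theorem}

\textbf{Computational complexity of estimators.}
The estimator $\hat\beta^{\mathrm G}$ needs one least squares fit and one more solve with the same Gram matrix. For $\hat\beta^{\mathrm E}$, the angle addition formulas factor every double sum. For a given $\nu$ the cost is therefore linear in the sample sizes, plus one matrix factorization of order $2\nu(d+1)$. Known marginals enter only through their characteristic functions and the gradient of that of $X$.

\section{Numerical Illustration}

We evaluate the formulas at the default design of \cite{HZ}: $d=3$, $\beta=(0.970,-1.268,0.671)^\top$, zero covariate means, identity covariate covariances and known marginals. We take $\se^2=2$. The entries of Table~\ref{tab} are limits computed from the theorems, not simulations. The hybrid estimator uses only two moments of each marginal, so its limit is the same in the first four rows.

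\begin{table}[h]
\centering
\caption{Trace of the limiting slope covariance, divided by $\se^2$. The result of \cite{HZ} does not cover Laplace noise.}\label{tab}
\begin{tabular}{llccc}
\toprule
Target covariate & Noise & OLS & Best hybrid & $\hat\beta^{\mathrm E}$\\
\midrule
Gaussian & Gaussian & 3 & 2.25 & 2.25\\
Uniform on a ball & Gaussian & 3 & 2.25 & 2\\
Uniform on a cube & Gaussian & 3 & 2.25 & 0\\
Independent signs & Gaussian & 3 & 2.25 & 0\\
Gaussian & Laplace & 3 & -- & 1\\
\bottomrule
\end{tabular}
\end{table}

\section{Discussion}

The value of the target marginals is measured by $\mathcal K$ in \eqref{eq:info}, and one correction to OLS realizes it. In the Gaussian model $\mathcal K$ has rank at most two. This is why matching a mean and a variance comes close to efficiency there. For other marginals the same two moments can miss almost all of the information.

The results have three limitations. They are asymptotic in fixed dimension and, apart from Corollary~\ref{cor:closed}, the upper bounds concern limit laws and rates rather than moments. They rely on the noise being independent of the covariates and having the same law in both populations, which is more than a stable conditional mean. Finally, the faster rates require marginals that are much more accurate than the training sample. When the sample sizes are comparable, the relevant answer is \eqref{eq:info} with positive $\lambda_x$ and $\lambda_y$.

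\begin{thebibliography}{99}
\bibitem{AB} M. Azadkia and F. Balabdaoui. Linear regression with unmatched data: a deconvolution perspective. \emph{J. Mach. Learn. Res.}, 25, 2024.
\bibitem{BC} F. Balabdaoui and J. Chen. Semi-supervised learning in unmatched linear regression using an empirical likelihood approach. arXiv:2601.19649, 2026.
\bibitem{Bickel} P. J. Bickel. On adaptive estimation. \emph{Ann. Statist.}, 10:647--671, 1982.
\bibitem{BRW} P. J. Bickel, Y. Ritov, and J. A. Wellner. Efficient estimation of linear functionals of a probability measure $P$ with known marginal distributions. \emph{Ann. Statist.}, 19:1316--1346, 1991.
\bibitem{CF} M. Carrasco and J.-P. Florens. Generalization of GMM to a continuum of moment conditions. \emph{Econometric Theory}, 16:797--834, 2000.
\bibitem{Chen} Y.-C. Chen. On efficiency gains via augmenting a tiny sample with a massive auxiliary sample. arXiv:2608.26610, 2026.
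\bibitem{FM} A. Feuerverger and P. McDunnough. On the efficiency of empirical characteristic function procedures. \emph{J. Roy. Statist. Soc. B}, 43:20--27, 1981.
\bibitem{GC} F. Gao and K. C. G. Chan. Noniterative adjustment to regression estimators with population-based auxiliary information for semiparametric models. \emph{Biometrics}, 79:140--150, 2023.
\bibitem{GCR} E. Graham, M. Carone, and A. Rotnitzky. Towards a unified theory for semiparametric data fusion with individual-level data. arXiv:2409.09973, 2024.
\bibitem{HL} P. Han and J. F. Lawless. Empirical likelihood estimation using auxiliary summary information with different covariate distributions. \emph{Statist. Sinica}, 29:1321--1342, 2019.
\bibitem{Hansen} L. P. Hansen. Large sample properties of generalized method of moments estimators. \emph{Econometrica}, 50:1029--1054, 1982.
\bibitem{HZ} Z. Hou and T. Zheng. Target-aware linear regression under distribution shift. arXiv:2606.22775, 2026.
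\bibitem{Huber} P. J. Huber. \emph{Robust Statistics}. Wiley, 1981.
\bibitem{IL} G. W. Imbens and T. Lancaster. Combining micro and macro data in microeconometric models. \emph{Rev. Econ. Stud.}, 61:655--680, 1994.
\bibitem{LY} L. Le Cam and G. L. Yang. On the preservation of local asymptotic normality under information loss. \emph{Ann. Statist.}, 16:483--520, 1988.
\bibitem{LL} S. Li and A. Luedtke. Efficient estimation under data fusion. \emph{Biometrika}, 110, 2023.
\bibitem{LO} Yu. V. Linnik and I. V. Ostrovskii. \emph{Decomposition of Random Variables and Vectors}. AMS, 1977.
\bibitem{Newey88} W. K. Newey. Adaptive estimation of regression models via moment restrictions. \emph{J. Econometrics}, 38:301--339, 1988.
\bibitem{Newey04} W. K. Newey. Efficient semiparametric estimation via moment restrictions. \emph{Econometrica}, 72:1877--1897, 2004.
\bibitem{RR} M. Rosenblum and J. Rovnyak. \emph{Topics in Hardy Classes and Univalent Functions}. Birkh\"auser, 1994.
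\bibitem{vdV} A. W. van der Vaart. \emph{Asymptotic Statistics}. Cambridge University Press, 1998.
\bibitem{VW} A. W. van der Vaart and J. A. Wellner. \emph{Weak Convergence and Empirical Processes}. Springer, 1996.
\end{thebibliography}

\newpage
\begin{center}\Large\bfseries Supplement\end{center}
\appendix
\renewcommand{\thesection}{S.\arabic{section}}
\renewcommand{\theequation}{S.\arabic{equation}}
\setcounter{section}{0}\setcounter{equation}{0}

Inner products $\langle\cdot,\cdot\rangle$ of functions are taken in $L^2(F)$, $L^2(\mathcal P_{k,x})$ or $L^2(\mathcal P_{k,y})$, according to their argument. We repeatedly use Fourier uniqueness: a finite signed measure of total mass zero that annihilates $\mathcal G$ is zero. In particular, the centered elements of $\mathcal G$ are dense in $L^2_0(P)$ for every law $P$ on $\R$.

\section{Detailed Estimator Derivations}\label{app:der}

\subsection{Representations of the information}

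\begin{lemma}\label{lem:riesz}
(a) $J=\sup_{g\in\mathcal G}\{2\E g'(U)-\Var g(U)\}>0$.

(b) Let $\mathcal R$ be the closure of $\{(Tg,\sqrt{\lambda_x}Sg,\sqrt{\lambda_y}(g-\E_kg(Y))):g\in\mathcal G\}$ in the product of the three $L^2_0$ spaces. Then $\mathcal K(h)<\infty$ if and only if some $(a_h,c_h,e_h)\in\mathcal R$ satisfies
\begin{equation}\label{eq:riesz}
L_h(g)=\langle a_h,Tg\rangle+\sqrt{\lambda_x}\langle c_h,Sg\rangle+\sqrt{\lambda_y}\langle e_h,g\rangle\qquad\text{for all }g\in\mathcal G.
\end{equation}
This triple is unique and linear in $h$, and $\mathcal K(h)=\|a_h\|^2+\|c_h\|^2+\|e_h\|^2$.
\end{lemma}

\begin{proof}
(a) If $J<\infty$, integration by parts gives $\E\ell(U)=0$ and $\E g'(U)=\langle\ell,g\rangle$, so the supremum is $J$ by density. Conversely, if the supremum is finite, the Riesz theorem gives $\ell\in L^2_0(F)$ with $\E g'(U)=\langle\ell,g\rangle$. Comparing Fourier transforms shows that the distributional derivative of the measure $F$ is the finite measure $-\ell F$. Hence $F$ has a density $f$ of bounded variation. Then $f'=-\ell f$ is an integrable function, so $f$ is absolutely continuous and $J<\infty$. Positivity holds because $\E g'(U)\ne0$ for $g(y)=\sin(ty)$ with small $t$.

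(b) Optimizing over multiples of $g$ shows that $\mathcal K(h)$ is the least constant $\kappa$ with $L_h(g)^2\le\kappa\mathcal V(g)$ for all $g$. Since $\mathcal V(g)$ is the squared norm of the triple attached to $g$, the Riesz theorem on $\mathcal R$ gives the claim.
\end{proof}

In the next two lemmas we take $\nu=\infty$, so that $\phi$ has values in the space of square-summable sequences. We use $\top$ for adjoints. The norms of $\phi,\phi',\phi''$ are at most $2$. The objects for finite $\nu$ are coordinate projections of these, so all norm bounds below hold uniformly in $\nu$. Define
\begin{gather*}
Dh=\big(\Sigma_{s,x}h\otimes\E\phi'(U),\ -L_h(\phi)\big),\\
V=\diag\big(\Sigma_{s,x}\otimes\Cov\phi(U),\ \Cov T\phi(U)+\lambda_x\Cov_kS\phi(X)+\lambda_y\Cov_k\phi(Y)\big).
\end{gather*}
Let $V_n$ be $V$ with $n/N_x,n/N_y$ in place of $\lambda_x,\lambda_y$. Then $V_n\to V$ and $V_n\succeq(1-o(1))V$. Some coordinate of $\E\phi'(U)$ is nonzero and $\Sigma_{s,x}$ is invertible. So there is a fixed matrix $G$ with finitely many nonzero rows such that $D^\top G=I_d$.

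\begin{lemma}\label{lem:dual}
For every $u\in\R^d$,
\[
\inf\{w^\top Vw:\ w\text{ finitely supported},\ D^\top w=u\}=u^\top\Sigma_\star u .
\]
\end{lemma}

\begin{proof}
Call the infimum $\psi(u)$. It is convex, and finite because $Gu$ is feasible. Hence it is continuous. Moreover,
\[
\sup_u\{2u^\top h-\psi(u)\}=\sup_{w\text{ finitely supported}}\{2w^\top Dh-w^\top Vw\},
\]
and the right side splits over the two blocks. By dominated convergence, restricting the frequencies to $(t_j)$ changes neither the supremum defining $\mathcal K$ nor that in Lemma~\ref{lem:riesz}(a). The second block therefore contributes $\mathcal K(h)$. After a change of variables by $\Sigma_{s,x}^{1/2}$, the first contributes
\[
\sum_{j=1}^d\sup_{g\in\mathcal G}\big\{2(\Sigma_{s,x}^{1/2}h)_j\,\E g'(U)-\Var g(U)\big\}=J\,h^\top\Sigma_{s,x}h .
\]
The total is $\mathcal I(h)$. By Fenchel biconjugation, $\psi(u)=\sup_h\{2u^\top h-\mathcal I(h)\}=\|\Gamma^\top u\|^2$.
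\end{proof}

\subsection{Expansion of the empirical moments}

Define
\[
\xi_n=\begin{pmatrix}
n^{-1/2}\sum_i(X_i-\mu_{s,x})\otimes(\phi(U_i)-\E\phi(U))\\[4pt]
n^{-1/2}\sum_iT\phi(U_i)+\sqrt n\int S\phi\,d\hat P_x-\sqrt n\int\phi\,d(\hat P_y-\mathcal P_{k,y})
\end{pmatrix}.
\]
The blocks are uncorrelated because $X_i$ and $U_i$ are independent. Thus $\xi_n$ is centered with covariance $V_n$, and $\E\|\xi_n\|^2=O(1)$.

\begin{lemma}\label{lem:exp}
In operator norm, $\|\hat D-D\|+\|\hat V-V_n\|=O_p(n^{-1/2})$. Also,
\[
m_n(\tilde\beta)=n^{-1/2}\xi_n-\hat D(\tilde\beta-\beta)+O_p(n^{-1}).
\]
\end{lemma}

\begin{proof}
An average of $n$ i.i.d.\ square-integrable Hilbert space variables is within $O_p(n^{-1/2})$ of its mean. The same holds for the average of a square-integrable kernel over the training sample and $\hat P_x$, whose variance is $O(1/n+1/N_x)=O(1/n)$.

\emph{Derivatives.} Uniformly in $b$, the second derivative of $m_n$ is bounded by a constant times
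\[
n^{-1}\sum_i(1+\|X_i-\bar X\|)\|X_i\|^2+\int\|x\|^2d\hat P_x=O_p(1).
\]
Since $\tilde\beta-\beta=O_p(n^{-1/2})$, we get
\[
m_n(\tilde\beta)=m_n(\beta)-\hat D(\tilde\beta-\beta)+O_p(n^{-1}),\qquad \hat D=-\partial_bm_n(\beta)+O_p(n^{-1/2}).
\]
The blocks of $-\partial_bm_n(\beta)h$ are
\[
\frac1n\sum_i(X_i^\top h)(X_i-\bar X)\otimes\phi'(U_i),\qquad -\frac1n\sum_i\int\phi'(x^\top\beta+U_i)\,h^\top(x-X_i)\,d\hat P_x(x).
\]
By the fourth source moments and second target moments, they are within $O_p(n^{-1/2})$ of the blocks of $Dh$.

\emph{Linearization.} The first block of $m_n(\beta)-n^{-1/2}\xi_n$ is a product of two centered averages, hence $O_p(n^{-1})$. The second is the two-sample average of
\[
\phi(x^\top\beta+u)-\E_k\phi(Y)-T\phi(u)-S\phi(x).
\]
This kernel is bounded and has mean zero in each argument separately. Its average has mean square $O(1/(nN_x))=O(n^{-2})$, and is zero if $N_x=\infty$.

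\emph{Covariances.} The matrices $\hat C,\hat C_T,\hat C_S$ are covariances of uniformly bounded vectors. Replace these vectors by $\phi(U_i)$, $T\phi(U_i)+\E_k\phi(Y)$ and $S\phi(x)+\E_k\phi(Y)$, respectively. The average norm of the change is $O_p(n^{-1/2})$. For the replacement of $\tilde\beta$ by $\beta$ this holds because $\phi$ is Lipschitz. For the replacement of an inner average by its mean it follows from a conditional variance bound. So each covariance changes by $O_p(n^{-1/2})$. What remains, together with $\hat C_Y$, consists of exact covariances or empirical covariances of bounded i.i.d.\ vectors. These have Hilbert--Schmidt error $O_p(n^{-1/2})$. Finally, $\hat\Sigma_{s,x}-\Sigma_{s,x}=O_p(n^{-1/2})$.
\end{proof}

\subsection{The contour estimator}\label{app:contour}

Let $(r_j)$ list the positive rationals, each infinitely often. Define
\[
\hat\Psi_j(b)=\left(\oint_{|z|=r_j}z^l\,\frac{\int e^{zy}\,d\hat P_y(y)}{\int e^{zx^\top b}\,d\hat P_x(x)}\,dz\right)_{l=0,\dots,j}.
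\]
Let $\hat\gamma_j$ be the smallest of the three numbers
\[
1,\qquad \min_{|z|=r_j}\Big|\int e^{zx^\top\tilde\beta}d\hat P_x(x)\Big|,\qquad \min_{h\in\R^d,\ \|h\|=1}\|\partial_b\hat\Psi_j(\tilde\beta)h\|,
\]
with $\hat\gamma_j=0$ if the second number is zero. Let $\hat\jmath$ be the first maximizer of $\hat\gamma_j/j$. The estimator $\hat\beta^{\mathrm C}$ is a measurable minimizer of $\|\hat\Psi_{\hat\jmath}(b)\|$ over $\|b-\tilde\beta\|\le n^{-1/4}$.

\subsection{Examples}\label{app:ex}

\emph{Common zeros are exceptional.} The entire function $M_U$ has at most countably many zeros. For each zero $z_0$, the map $\beta\mapsto\E_ke^{z_0X^\top\beta}$ is real analytic and equals one at the origin. Its zero set is therefore null.

\emph{Cases with $\mathcal H_0=\{0\}$.} If $x\mapsto x^\top\beta$ is injective on a finite support, then $\E_k[h^\top X\mid Z]=h^\top X$. When $\Sigma_{k,x}\succ0$, this is constant only for $h=0$. For i.i.d.\ bounded coordinates, let $\chi$ be the cumulant generating function of a centered coordinate. If $h\in\mathcal H_0$, then $\sum_jh_j\chi'(\beta_jt)=0$ for real $t$. The function $\chi'$ is analytic, bounded and nonconstant on $\R$, so it is not a polynomial. Hence $\sum_jh_j\beta_j^r=0$ for infinitely many $r$. When the $|\beta_j|$ are distinct and nonzero, this forces $h=0$.

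\emph{The remaining rows of Table~\ref{tab}.} For the ball, symmetry gives $\E_k[X\mid Z]=\beta Z/\|\beta\|^2$, so $\mathcal H_0=\beta^\perp$. For a Gaussian target covariate with $\Delta=0$, Stein's identity gives $L_h(g)=v^\top h\,\E_kg''(Y)$. Thus $\mathcal K(h)=0$ if $v^\top h=0$. Otherwise \eqref{eq:riesz} would give $(v^\top h)f''=a_hf$ as distributions. This is impossible for Laplace noise, where $f''$ has an atom. There $\mathcal H=v^\perp$ and $J=2/\se^2$.

\emph{The allowance in Remark~\ref{rem:tol} can be necessary.} Let $d=1$, $\mu_{s,x}=0$ and $\beta\ne0$, with known marginals. Let the target covariate be a random sign and let $U=\beta X'+\zeta$, where $X'$ is a random sign and $\zeta$ is an independent standard normal variable. The function $a=h\,\E[X'\zeta\mid U]$ satisfies $L_h(g)=\langle a,Tg\rangle$, as one checks on $g(y)=e^{ity}$. Since also $J<\infty$, we have $\Sigma_\star>0$. However, $Y$ has characteristic function $\cos^2(\beta t)e^{-t^2/2}$, which must vanish at $\pi/(2b)$ for any exactly compatible slope $b\neq0$. So $\beta$ is isolated among such slopes.

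\section{Proofs}\label{app:proofs}

\subsection{Proof of Theorem~\ref{thm:main}}

Fix $u\in\R^d$ and restrict all vectors and operators to the first $\nu$ frequencies. Let $B=V_n+\alpha I$ and $\|w\|_B^2=w^\top Bw$. Let $w_n$ minimize $\|w\|_B^2$ subject to $D^\top w=u$. This vector is deterministic. Let $\hat w$ minimize $w^\top\hat Bw$ subject to $\hat D^\top w=u$.

\emph{Stability of the weights.} By Lemma~\ref{lem:exp}, with probability tending to one $\hat G=G(\hat D^\top G)^{-1}$ exists and has bounded norm. Then $\hat w=\hat B^{-1}\hat D\hat\eta$ with $\hat\eta=\hat\Sigma u$. Similarly $Bw_n=D\eta$ for some $\eta$. Comparison with the feasible points $Gu$ and $\hat Gu$ shows that both minimal values are $O_p(1)$. Hence
\[
\|\hat w\|=O_p(\alpha^{-1/2}),\qquad \|\hat B\hat w\|^2\le\|\hat B\|\,\hat w^\top\hat B\hat w=O_p(1),\qquad \hat\eta=\hat G^\top\hat B\hat w=O_p(1).
\]
Let $e=\hat w-w_n$. Then $D^\top e=(D-\hat D)^\top\hat w=O_p((n\alpha)^{-1/2})$. The vector $e_0=e-GD^\top e$ satisfies $D^\top e_0=0$. Using $Be=(B-\hat B)\hat w+\hat D\hat\eta-D\eta$, we obtain
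\[
\alpha\|e_0\|^2\le e_0^\top Be_0=e_0^\top\big\{(B-\hat B)\hat w+(\hat D-D)\hat\eta-BGD^\top e\big\}\le\|e_0\|\,O_p((n\alpha)^{-1/2}).
\]
Therefore $\|\hat w-w_n\|=O_p((n\alpha^3)^{-1/2})=o_p(1)$.

\emph{Linearization.} By \eqref{eq:est}, $u^\top\hat\beta^{\mathrm E}=u^\top\tilde\beta+\hat w^\top m_n(\tilde\beta)$. Since $\hat D^\top\hat w=u$, Lemma~\ref{lem:exp} gives
\begin{equation}\label{eq:lin}
\sqrt n\,u^\top(\hat\beta^{\mathrm E}-\beta)=\hat w^\top\xi_n+O_p((n\alpha)^{-1/2})=w_n^\top\xi_n+o_p(1).
\end{equation}

\emph{Approximation by a fixed weight.} Let $\sigma_u^2=u^\top\Sigma_\star u$ and $\delta>0$. By Lemma~\ref{lem:dual} there is a finitely supported $w^\delta$ with $D^\top w^\delta=u$ and $\sigma_u^2\le(w^\delta)^\top Vw^\delta\le\sigma_u^2+\delta$. For large $n$ it is feasible in the problem defining $w_n$, so
\[
\|w^\delta-w_n\|_B^2=\|w^\delta\|_B^2-\|w_n\|_B^2 .
\]
The first term on the right has limit at most $\sigma_u^2+\delta$. The second has lower limit at least $\sigma_u^2$, by Lemma~\ref{lem:dual} and $V_n\succeq(1-o(1))V$. It follows that $\|w_n\|_B^2\to\sigma_u^2$ and
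\begin{equation}\label{eq:approx}
\limsup_n\ \E\big[\{(w_n-w^\delta)^\top\xi_n\}^2\big]\le\delta .
\end{equation}

\emph{Conclusion.} The central limit theorem for the independent samples gives $(w^\delta)^\top\xi_n\Rightarrow\mathcal N(0,(w^\delta)^\top Vw^\delta)$. Letting $\delta\to0$ in \eqref{eq:approx} shows that \eqref{eq:lin} converges to $\mathcal N(0,\sigma_u^2)$. The Cram\'er--Wold device gives the limit law. Also,
\[
u^\top\hat\Sigma u=\hat w^\top\hat B\hat w=\|\hat w\|_B^2+O_p(n^{-1/2}\alpha^{-1})\overset p\to\sigma_u^2 .
\]
With known marginals, $\hat\theta^{\mathrm E}-\theta=\Pi(\hat\beta^{\mathrm E}-\beta)$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

We use three standard facts.
\begin{enumerate}[(i)]
\item If a sequence of laws has a score, its image under a fixed measurable map has as score the conditional expectation of the original score given that map (\cite{LY}; \cite[Section~25.5]{vdV}).
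\item If $P_n$ has score $c$ at $P$ and $n/N\to\lambda\in(0,\infty)$, the log-likelihood ratio of $N$ observations $W_j$ is $n^{-1/2}\sum_jc(W_j)-\|c\|^2/(2\lambda)+o_P(1)$ \cite[Lemma~25.14]{vdV}.
\item Suppose that for $h$ in a subspace $\mathcal H$ the log-likelihood ratios are $h^\top W_n-\mathcal I(h)/2+o_P(1)$, with $h^\top W_n\Rightarrow\mathcal N(0,\mathcal I(h))$ and $\mathcal I$ positive definite, and that $\sqrt n(\beta_{n,h}-\beta)\to h$. Then the inequality in part (b) holds with covariance $\Gamma\Gamma^\top$ \cite[Theorem~3.11.5]{VW}.
\end{enumerate}

\emph{Scores.} Since $J<\infty$, the map $t\mapsto\sqrt f(\cdot-t)$ is Lipschitz into $L^2(\R)$, with derivative $\ell\sqrt f/2$ at zero. Translations are isometric and strongly continuous on $L^2(\R)$. By dominated convergence in $x$, the source law under \eqref{eq:alt} therefore has score $\ell(U)h^\top(X-\mu_{s,x})+a(U)$. The target joint law has the same score plus $c(X)$, and (i) gives \eqref{eq:s}. Integration by parts in $U$ gives $L_h(g)=\E_k[g(Y)\ell(U)h^\top(X-\mu_{s,x})]$. Consequently
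\begin{equation}\label{eq:sg}
\langle s,g\rangle=L_h(g)+\langle a,Tg\rangle+\langle c,Sg\rangle,\qquad g\in\mathcal G .
\end{equation}
The two terms of the source score are orthogonal. By (ii), the log-likelihood ratio $\Lambda_n$ of all the data has a locally asymptotically normal expansion with information
\begin{equation}\label{eq:lan}
J\,h^\top\Sigma_{s,x}h+\|a\|^2+\|c\|^2/\lambda_x+\|s\|^2/\lambda_y ,
\end{equation}
where a term with zero denominator is omitted.

\emph{Part (a).} We compute the limiting covariance of $\xi_n$ with the linear term of $\Lambda_n$. For the first block it is $\Sigma_{s,x}h\otimes\E[\ell(U)\phi(U)]=\Sigma_{s,x}h\otimes\E\phi'(U)$. For the second it is
\[
\langle a,T\phi\rangle+\langle c,S\phi\rangle-\langle s,\phi\rangle=-L_h(\phi),
\]
by \eqref{eq:sg}. This remains true if $\lambda_x=0$ or $\lambda_y=0$, since then $c=0$ or $s=0$. The covariance is thus $Dh$, and that of $(w^\delta)^\top\xi_n$ is $u^\top h$ for every $\delta$. By \eqref{eq:lin} and \eqref{eq:approx}, $\sqrt n\,u^\top(\hat\beta^{\mathrm E}-\beta)$ and $\Lambda_n$ are jointly asymptotically normal with covariance $u^\top h$. Le Cam's third lemma gives the limit $\mathcal N(u^\top h,u^\top\Sigma_\star u)$ under the alternative, as required.

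\emph{Part (b).} For $h\in\mathcal H$ take $\beta_{n,h}=\beta+h/\sqrt n$, $a=-a_h$ and $c=-\sqrt{\lambda_x}\,c_h$. Realize these scores by
\[
dF_n\propto\{1+\tanh(a/\sqrt n)\}\,dF,\qquad dP_n\propto\{1+\tanh(c/\sqrt n)\}\,d\mathcal P_{k,x}.
\]
The density ratios are bounded, so the moment assumptions are preserved. Equations \eqref{eq:riesz} and \eqref{eq:sg} and Fourier uniqueness give $s=\sqrt{\lambda_y}\,e_h$. Hence these are local alternatives. By the definition of $\mathcal R$, $c_h=0$ if $\lambda_x=0$ and $e_h=0$ if $\lambda_y=0$. All scores are linear in $h$, and \eqref{eq:lan} equals $\mathcal I(h)$ by Lemma~\ref{lem:riesz}. Fact (iii) gives the inequality, and (a) gives attainment. The argument applies equally to any alternatives with the same $h$ and the same scores.

\emph{Part (c).} Write $U=U'+\gamma\zeta$ in law, with $\gamma>0$ and $\zeta$ standard normal and independent of $U'$. If $F$ is Gaussian, take $U'$ constant. For $h\in\R^d$ and $\beta_n=\beta+h/\sqrt n$, let $F_n$ be the law of
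\[
U'-\Delta^\top(\beta_n-\beta)+\big(\gamma^2+\beta^\top\Sigma_{k,x}\beta-\beta_n^\top\Sigma_{k,x}\beta_n\big)^{1/2}\zeta ,
\]
which is defined for large $n$. Under \eqref{eq:alt}, the target response is $U'$ plus an independent Gaussian variable whose mean and variance do not depend on $n$. So both marginals are unchanged. By (i), applied to the sum of $U'$ and a smooth Gaussian family, $F_n$ has a score $a$. Since $s=0$ and $c=0$, \eqref{eq:sg} gives $L_h(g)=-\langle a,Tg\rangle$. Hence $h\in\mathcal H$, and \eqref{eq:riesz} gives
\[
\E[(a+a_h)(U)e^{itU}]\,\E_ke^{itX^\top\beta}=0\qquad\text{for all }t .
\]
The Gaussian factor never vanishes, so $a=-a_h$. These alternatives thus have the scores used in (b). \qed

\subsection{Proof of Theorem~\ref{thm:gauss}}

\emph{The bound.} Here $J=1/\se^2$. Both $\mathcal V(g)$ and $L_h(g)=\E_k[g(Y)\ell(U)h^\top(X-\mu_{s,x})]$ are continuous on $L^2(\mathcal P_{k,y})$ and ignore additive constants. We may therefore take the supremum in \eqref{eq:info} over polynomials $g=\sum_{r\ge1}g_rH_r((y-\mu_{k,y})/\sigma_{k,y})$, where the $H_r$ are the orthonormal Hermite polynomials. Mehler's formula and the identity $\E_k[X-\mu_{s,x}\mid Y]=\Delta+v(Y-\mu_{k,y})/\sigma_{k,y}^2$ give
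\[
\mathcal V(g)=\sum_{r\ge1}g_r^2\,\frac{\se^{2r}+\lambda_x\tau^{2r}+\lambda_y\sigma_{k,y}^{2r}}{\sigma_{k,y}^{2r}},\qquad
L_h(g)=g_1\frac{\Delta^\top h}{\sigma_{k,y}}+g_2\frac{\sqrt2\,v^\top h}{\sigma_{k,y}^2}.
\]
Maximizing over $g_1$ and $g_2$ proves \eqref{eq:gauss}.

For the rest of the proof, translate the covariates so that $\mu_{k,x}=0$. This acts on the covariance matrices for $\theta$ by a common congruence and leaves their slope blocks unchanged. Put $p=\omega/(1+\omega)$, $q=\omega/\omega_0$ and $M_0=Q_{s\mid k}+2vv^\top/\se^2$.

\emph{Part (a).} Let
\[
A_1=\Pi^\top\big(Q_s^{1/2},\ \sqrt2\,\tilde v/\se\big),\qquad C_1=Q(\omega)^{-1}\big(Q_s^{1/2},\ q\sqrt2\,\tilde v/\se\big).
\]
Then $\Sigma_{\mathrm H}(\omega)=\se^2C_1C_1^\top$ and $A_1A_1^\top=M_0$. Since $\tilde\mu^\top\Pi=0$, also $C_1A_1^\top=\Pi$. The matrix $A_1^\top M_0^{-1}A_1$ is an orthogonal projection, so $C_1C_1^\top\succeq\Pi M_0^{-1}\Pi^\top$. The left side has rank $d+1$ and the right side has rank $d$.

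\emph{Part (b).} Let $A=(\Sigma_{s,x}^{1/2},\Delta,\sqrt2\,v/\se)$, $W=\diag(I_d,p,q)$ and $M=AWA^\top$, so that $M_0=AA^\top$. By block inversion, the last $d$ rows of $Q(\omega)^{-1}$ are $M^{-1}(\Delta/(1+\omega),I_d)$. Hence $\Sigma_{\mathrm H}^\beta(\omega)=\se^2M^{-1}AW^2A^\top M^{-1}$, and expanding the product shows that
\[
\Sigma_{\mathrm H}^\beta(\omega)-\Sigma_\star=\se^2E_\omega E_\omega^\top,\qquad E_\omega=M^{-1}AW-M_0^{-1}A .
\]
The first $d$ columns of $E_\omega$ vanish only if $M=M_0$. So $E_\omega=0$ if and only if $AW=A$, that is, $(p-1)\Delta=0$ and $(q-1)v=0$. Since $p<1$, this proves (b).

\emph{The size of the gap.} If $\Delta\neq0$ and $\beta\ne0$, then $E_\omega$ is continuous in $\omega$ and never zero. As $\omega\to\infty$ the smallest eigenvalue of $M^{-1}$ tends to zero, so the first $d$ columns of $E_\omega$ stay away from zero. Thus $\inf_\omega\tr(E_\omega E_\omega^\top)>0$.

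The upper bound is the Kantorovich argument. At $\omega=\omega_0\ge2$ we have $q=1$, $2/3\le p<1$ and $W^2=(1+p)W-pI$. With $K=M_0^{1/2}M^{-1}M_0^{1/2}$,
\[
\se^{-2}M_0^{1/2}\Sigma_{\mathrm H}^\beta(\omega_0)M_0^{1/2}=(1+p)K-pK^2\preceq\frac{(1+p)^2}{4p}I\preceq\frac{25}{24}I .
\]
This is the last claim. \qed

\subsection{Proof of Corollary~\ref{cor:closed}}

Given a design with $\hat Q\succ0$, the variables $\sqrt n(\check\beta-\beta)\sim\mathcal N(0,\se^2\hat Q^{-1})$ and $n\check\sigma^2/\se^2\sim\chi^2_{n-d}$ are independent. Thus $\sqrt n(\check\beta-\beta,\check\sigma^2-\se^2)\Rightarrow(Z_1,Z_2)$, with independent $Z_1\sim\mathcal N(0,\se^2Q_{s\mid k}^{-1})$ and $Z_2\sim\mathcal N(0,2\se^4)$. The projection is inactive with probability tending to one, because $\beta$ is interior to the ellipsoid. With $\kappa=v^\top Q_{s\mid k}^{-1}v$, the delta method applied to \eqref{eq:closed} gives the limit
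\[
Z_1-\frac{Z_2+2v^\top Z_1}{\se^2+2\kappa}\,Q_{s\mid k}^{-1}v .
\]
Its covariance is $\se^2Q_{s\mid k}^{-1}-2\se^2Q_{s\mid k}^{-1}vv^\top Q_{s\mid k}^{-1}/(\se^2+2\kappa)$, which equals $\Sigma_\star$ by the Sherman--Morrison formula.

For uniform integrability, truncate $\check X_i$ at a level at which its second moment matrix is positive definite. Hoeffding's inequality then gives $c>0$ such that $\hat Q\succeq cI$ outside an event of exponentially small probability. On that exceptional event the error is bounded, because $\hat\beta^{\mathrm G}$ lies in the ellipsoid. On $\{\hat Q\succeq cI\}$, each fixed moment of $\sqrt n\|\check\beta-\beta\|$, $\sqrt n|\check\sigma^2-\se^2|$ and $1/\check\sigma^2$ is bounded for large $n$. Projection does not increase the error, so H\"older's inequality gives $n^2\E\|\hat\beta^{\mathrm G}-\beta\|^4=O(1)$. Second moments therefore converge. The prediction error equals $\se^2+\E[(\hat\beta^{\mathrm G}-\beta)^\top\Sigma_{k,x}(\hat\beta^{\mathrm G}-\beta)]$. \qed

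\subsection{Proof of Theorem~\ref{thm:bounded}}

We use Krein's theorem \cite[Chapter~6]{RR}, with the plane rotated by a right angle. Suppose a nonzero entire function $R$ is a quotient of bounded analytic functions in each of the half-planes $\operatorname{Re}z>0$ and $\operatorname{Re}z<0$. Then $R$ has exponential type, and its type equals $\max_\pm\limsup_{x\to+\infty}x^{-1}\log|R(\pm x)|$.

\begin{lemma}\label{lem:rigid}
Let the target covariate be bounded. The meromorphic function
\[
R_h(z)=\E_k[h^\top Xe^{zZ}]/M_Z(z)
\]
has no poles if and only if $h\in\mathcal H_0$.
\end{lemma}

\begin{proof}
If $h\in\mathcal H_0$, then $R_h$ is constant. Conversely, suppose $R_h$ is entire and $|Z|\le C$. Multiplying numerator and denominator by $e^{-Cz}$ makes both bounded in the right half-plane, and $e^{Cz}$ does the same in the left. For real $z$, $R_h(z)$ is a weighted mean of the bounded variable $h^\top X$, so $R_h$ is bounded on $\R$. By Krein's theorem it is zero or has exponential type zero. An entire function of type zero that is bounded on a line is constant, by the Phragm\'en--Lindel\"of and Liouville theorems. Hence $\E_k[(h^\top X-R_h(0))e^{itZ}]=0$ for all $t$, and Fourier uniqueness gives $h\in\mathcal H_0$.
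\end{proof}

\emph{The bound.} We may assume $J<\infty$. Suppose $\mathcal K(h)<\infty$. By the Cauchy--Schwarz inequality, $M_a(z)=\E[a_h(U)e^{zU}]$ is entire. Apply \eqref{eq:riesz} to $g(y)=e^{ity}$ and continue analytically to obtain
\begin{equation}\label{eq:entire}
z\,M_U(z)\,\{R_h(z)-h^\top\mu_{s,x}\}=M_a(z).
\end{equation}
The factor $zM_U(z)$ does not vanish at any zero of $M_Z$. So $R_h$ has no poles, and $h\in\mathcal H_0$ by Lemma~\ref{lem:rigid}.

Conversely, let $h\in\mathcal H_0$. Conditioning on $(Z,U)$ gives $L_h(g)=\Delta^\top h\,\E_kg'(Y)=\Delta^\top h\,\langle\ell,Tg\rangle$, so $\mathcal K(h)<\infty$. Equation \eqref{eq:entire} now reads $M_a(z)=\Delta^\top h\,zM_U(z)$, whence $a_h=(\Delta^\top h)\ell$. Thus $\mathcal H=\mathcal H_0$ and $\mathcal I(h)=J\,h^\top Q_{s\mid k}h$ on $\mathcal H_0$. This proves the formula.

\emph{Exact alternatives.} Let $\pi_r(b)=\E_k[\{b^\top(X-\mu_{k,x})\}^r]$ for $r\ge1$. Polynomials in the bounded variable $Z$ are dense in $L^2$ of its law. Hence the orthogonal complement of the span of the gradients $\nabla\pi_r(\beta)$ is $\mathcal H_0$. Let $d_0$ be the largest dimension of this span as $\beta$ ranges over $\R^d$. The dimension equals $d_0$ outside the zero set of a nonzero polynomial, and therefore almost everywhere.

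At such a $\beta$, choose $d_0$ of the $\pi_r$ with independent gradients. Near $\beta$, their common level set through $\beta$ is a connected manifold $\mathcal M$ with tangent space $\mathcal H_0$ at $\beta$. By maximality of $d_0$, every other gradient lies in the span of the chosen ones at all nearby points. So all $\pi_r$ are constant on $\mathcal M$. Bounded laws are determined by their moments, so the law of $b^\top(X-\mu_{k,x})$ is constant on $\mathcal M$.

For $h\in\mathcal H_0$, choose $\beta_n\in\mathcal M$ with $\sqrt n(\beta_n-\beta)\to h$, and let $F_n$ be the law of $U-\Delta^\top(\beta_n-\beta)$. Then \eqref{eq:alt} leaves both target marginals unchanged. The score of $F_n$ is $-(\Delta^\top h)\ell=-a_h$, as in the proof of Theorem~\ref{thm:lower}(b). \qed

\subsection{Proof of Theorem~\ref{thm:rate}}

Let $\Psi_j$ and $\gamma_j$ be the quantities of Section~\ref{app:contour}, computed from the true marginals and with $\beta$ in place of $\tilde\beta$.

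\emph{A good contour exists.} We have $\E_ke^{zY}=M_U(z)M_Z(z)$. If $M_Z$ has no zero on $|z|=r_j$, then $\Psi_j(\beta)=0$ by Cauchy's theorem, and
\begin{equation}\label{eq:dpsi}
\partial_b\Psi_j(\beta)h=-\Big(\oint_{|z|=r_j}z^l\cdot zM_U(z)R_h(z)\,dz\Big)_{l=0,\dots,j}.
\end{equation}
The subspaces $\{h:R_h\text{ has no pole in }|z|<r\}$ decrease with $r$. By Lemma~\ref{lem:rigid} their intersection is $\{0\}$, so they equal $\{0\}$ for all large $r$. Choose such a rational $r$ with no zero of $M_Z$ on $|z|=r$. Let $m$ count the zeros inside, with multiplicity, and take $j\ge m$ with $r_j=r$.

The principal parts of $zM_UR_h$ inside the circle sum to a proper rational function whose denominator has degree at most $m$. Up to a constant factor, the integrals in \eqref{eq:dpsi} are its first $j+1$ Laurent coefficients at infinity. If they all vanish, that rational function is zero. Since $zM_UR_h$ and $R_h$ have the same poles, this forces $h=0$. Thus $\gamma_j>0$.

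\emph{A good contour is selected.} The empirical transforms in $\hat\Psi_j$ and their derivatives converge in probability, uniformly on compact sets. Also $\tilde\beta\overset p\to\beta$. Hence $\hat\gamma_j\overset p\to\gamma_j$ for each $j$. If the circle contains a zero of $M_Z$, this holds because the second number defining $\hat\gamma_j$ tends to zero. Since $\hat\gamma_j/j\le1/j$ and some $\gamma_j$ is positive, with probability tending to one $\hat\jmath$ lies in a fixed finite set of indices with $\gamma_j>0$.

\emph{The rate.} Fix $j$ in that set. With probability tending to one, the ball $\|b-\tilde\beta\|\le n^{-1/4}$ contains $\beta$, and throughout the ball $\hat\Psi_j$ is defined and $\|\partial_b\hat\Psi_j(b)-\partial_b\Psi_j(\beta)\|\le\gamma_j/2$. Then $\|\hat\Psi_j(b)-\hat\Psi_j(\beta)\|\ge\gamma_j\|b-\beta\|/2$ on the ball. When $\hat\jmath=j$, the minimizing property gives
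\[
\|\hat\beta^{\mathrm C}-\beta\|\le4\|\hat\Psi_j(\beta)\|/\gamma_j .
\]
With known marginals the right side is zero. Otherwise, at $b=\beta$, the numerator and denominator in $\hat\Psi_j$ have mean squared errors $O(1/N)$, uniformly on the circle. The denominator is bounded away from zero there with probability tending to one. Hence $\hat\Psi_j(\beta)=\hat\Psi_j(\beta)-\Psi_j(\beta)=O_p(N^{-1/2})$.

\emph{Optimality.} Keep $F$ and both covariate laws fixed, and compare $\beta$ with $\beta+cN^{-1/2}h$, where $\|h\|=1$ and $0<c\le1$. Since $J<\infty$, the squared Hellinger distance for one source pair or one target response is $O(c^2/N)$. There are $n+N_y=O(N)$ such observations. For small $c$ the two laws of the data are therefore within total variation distance $1/2$. An estimator with error $o_p(N^{-1/2})$ under both would distinguish them consistently, which is impossible. \qed

\end{document}
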